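\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\Us{\mathcal{U}}
\def\As{\mathcal{A}}
\def\Ps{\mathcal{P}}
\def\Lat{L^{\rm a}_F}
\def\Lqcf{L^{\rm qcf}_F}
\def\Lqnl{L^{\rm qnl}_F}
\def\Tc{\mathsf{T}}
\def\Uc{\mathsf{U}}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[Worst-case GMRES for the force-based QC approximation]
{Sharp Worst-Case Bounds for Preconditioned GMRES in the Force-based
Quasicontinuum Approximation of a 1D Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dobson, Luskin, and Ortner proposed two Laplace-preconditioned GMRES
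methods for the linearized force-based quasicontinuum equations. They
minimize the preconditioned residual in $\ell^2$ and in the energy
norm. The known convergence estimates have the form $CN^3\rho^m$ and
$CN^2\rho^m$, where the chain has $2N+1$ atoms, $m$ is the iteration
number, and $\rho$ is the Chebyshev rate.

We replace the prefactors by $N^{3/2}$ and $N^{1/2}$, for every
phonon-stable one-dimensional chain of finite range $R\ge2$ with a
central atomistic region of $2K+1$ atoms, $K\le N/2$. For $(R-1)m<K$ we
prove matching lower bounds. If in addition $m=O(\log N)$, we determine
the worst-case residual up to a factor $1+o(1)$. When $K$ exceeds a
suitable multiple of $\log N$, both methods can stagnate completely for
a number of steps proportional to $\log N$, which we find up to an
additive constant. For next-nearest neighbor interactions with the
usual signs, we obtain the order of the worst-case residual at every
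step except $m=K+1$, and we show that the residual is not a uniformly
reliable termination criterion.
\end{abstract}

\maketitle

\section{Introduction}

Atomistic-to-continuum methods retain an atomistic model near a defect
and use a cheaper continuum model elsewhere. The force-based
quasicontinuum (QCF) approximation takes each equilibrium equation
unchanged from one of the two models. This avoids ghost forces, but the
linearized operator $\Lqcf$ is non-symmetric and, for large systems,
indefinite \cite{DLO2}.

For this reason, Dobson, Luskin, and Ortner \cite{DLO} proposed to solve
\begin{equation}\label{system}
  \Lqcf u^{\rm qcf}=f
\end{equation}
by GMRES \cite{SS}, with the discrete Laplacian $L$ as left
preconditioner. Their model problem is a chain of $2N+1$ atoms, of which
the central $2K+1$ form the atomistic region. They studied two methods,
which minimize
\[
  \|r\|_{-s}:=\|L^{-s/2}r\|_{\ell^2_\eps},\qquad r=f-\Lqcf u,
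\]
for $s=2$ (the $\ell^2$-norm of $L^{-1}r$) and for $s=1$ (its energy
norm). The subject of the present paper is the worst-case relative
residual after $m$ steps,
\begin{equation}\label{Wdef}
  W_m:=\max_{r^{(0)}\ne0}\frac{\|r^{(m)}\|_{-s}}{\|r^{(0)}\|_{-s}}.
\end{equation}

\subsection{Earlier convergence estimates}
For next-nearest neighbor interactions, the estimates of
\cite[Sections 5.2 and 5.3]{DLO} read
\begin{equation}\label{old}
  W_m\le2\cond(V)\,\rho^m .
\end{equation}
Here $\rho<1$ is the Chebyshev rate defined in \eqref{rho} below, and
$V$ is a matrix of eigenvectors of $L^{-s/2}\Lqcf L^{s/2-1}$. The
estimates were conditional on a conjecture about the spectrum, and it
was further conjectured that $\cond(V)=O(N^3)$ for both methods.

Dobson, Ortner, and Shapeev \cite{DOS} proved, for periodic chains, that
$\Lqcf$ is similar to the symmetric quasi-nonlocal operator $\Lqnl$.
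They also constructed eigenbases for finite-range interactions under a
sign condition, and deduced rigorous GMRES estimates. Luskin and Ortner
\cite[Lemmas 7 and 12]{LO} gave the Dirichlet version
$\Lqcf=L^{-1}\Lqnl L$ and the bound $\cond(V)=O(N^2)$ for $s=1$. The same
identity gives $O(N^3)$ for $s=2$. We are not aware of better prefactors,
or of lower bounds for $W_m$.

Complete stagnation of GMRES is well known for general matrices
\cite{ZOE}. The experiments in \cite{DLO} showed no sign of it for these
two methods, and left open whether the dependence of \eqref{old} on $N$
is real.

\subsection{Outline}
In Section~\ref{sec:model} we introduce the model. We allow any finite
interaction range $R\ge2$ and impose no sign condition beyond phonon
stability of the chain. Throughout, $N\ge8R$ and $1\le K\le N/2$. In
Section~\ref{sec:interface} we isolate the part of the preconditioned
operator that grows with $N$. It has rank two and is described by a
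problem on a half-line.

Section~\ref{sec:gmres} contains the main results.
Theorem~\ref{th:order} states that
\[
  \gamma\min\{1,N^{s-1/2}\rho^m\}\le W_m\le C\min\{1,N^{s-1/2}\rho^m\},
\]
where the upper bound holds for all $m$ and the lower bound for
$(R-1)m<K$. The constants do not depend on $N$, $K$, or $m$.
Theorem~\ref{th:profile} identifies $W_m$ asymptotically when, in
addition, $m^{11}=o(N^{s/2})$. Corollary~\ref{cor:steps} deduces the
worst-case iteration count and the restart length needed for convergence.

In Section~\ref{sec:nnn} we return to the next-nearest neighbor model of
\cite{DLO}. We give explicit constants and follow $W_m$ up to
termination, with the exception of the step $m=K+1$. We show that
$\cond(V)\ge\gamma KN^{s-1/2}$ for every eigenbasis, so no estimate of the
form \eqref{old} gives the sharp prefactor when $K$ is large. Finally, we
show that the residual can underestimate the error by a factor of order
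$N^{s-1/2}$.

\section{The QCF Approximation and Its Preconditioning}\label{sec:model}

\subsection{Notation}
Let $\eps=1/N$ and $\Us=\{u\in\R^{2N+1}:u_{-N}=u_N=0\}$. We write
$\<\cdot,\cdot\>$ and $\|\cdot\|$ for the Euclidean inner product and
norm, $\|u\|_{\ell^2_\eps}=\eps^{1/2}\|u\|$, and $e_j$ for the unit
vectors. We set
\[
  (Dh)_j=h_j-h_{j-1},\qquad (Th)_j=-h_{j+1}+2h_j-h_{j-1},\qquad L=\eps^{-2}T,
\]
and regard $T$ and $L$ as operators on $\Us$. We fix $s\in\{1,2\}$ and
define $\<g,h\>_s=\<T^sg,h\>$. The associated norms are $|h|_1=\|Dh\|$ and
$|h|_2=\|Th\|$. The same symbols are used for sequences on $\Z$.

Since $\|T\|\le4$,
\begin{equation}\label{inv}
  |h|_s\le2^s\|h\|,\qquad \|Th\|\le2^{2-s}|h|_s .
\end{equation}
For $h\in\Us$ we also have
\begin{equation}\label{sob}
  \max_j|(Dh)_j|\le(2N)^{(s-1)/2}|h|_s,\qquad
  \max_j|h_j|\le2^{-1/2}N^{s-1/2}|h|_s .
\end{equation}
These follow from the Cauchy--Schwarz inequality. For $s=2$ one uses that
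$Dh$ has zero sum and that the entries of $T^{-1}$ lie in $(0,N/2]$.
Finally, two summations show that
\begin{equation}\label{local}
  z_i=z_{i+1}=0\quad\Longrightarrow\quad |z_j|\le(1+|j-i|)^2\|Tz\|.
\end{equation}

We denote by $\Ps_m$ the real polynomials of degree at most $m$, and call
$p\in\Ps_m$ \emph{admissible} if $p(0)=1$. The Chebyshev polynomials of the
first and second kind are $\Tc_k$ and $\Uc_k$.

\subsection{The atomistic model}
We linearize a pair potential $\phi$ of range $R\ge2$ about a uniform
strain $F$. With $\phi''_{rF}=\phi''(rF)$ and $\phi''_{RF}\ne0$, this gives
\[
  (\Lat u)_j=\eps^{-2}\sum_{r=1}^R\phi''_{rF}\,(-u_{j+r}+2u_j-u_{j-r}).
\]
The ratio of the symbols of $\Lat$ and $L$ is
\[
  a(\xi)=\sum_{r=1}^R\phi''_{rF}\,\frac{\sin^2(r\xi/2)}{\sin^2(\xi/2)},
  \qquad A_F:=a(0)=\sum_{r=1}^Rr^2\phi''_{rF}.
\]
We assume that the chain is \emph{phonon-stable}, that is,
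$a_-:=\min a>0$. With $a_+=\max a$ we define
\begin{equation}\label{rho}
  \kappa=\frac{a_+}{a_-},\qquad
  \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1).
\end{equation}
There is a polynomial $\sigma$ of degree $d:=R-1$ such that
\[
  a(\xi)=A_F\big(1+\sigma(2-2\cos\xi)\big),\qquad\sigma(0)=0 .
\]
It maps $[0,4]$ onto $[\lambda_-,\lambda_+]$, where
$\lambda_\pm=a_\pm/A_F-1$. Thus $-1<\lambda_-\le0\le\lambda_+$. On $\Z$,
the operator $\sigma(T)$ is a convolution with symmetric coefficients
$\sigma_k$, $|k|\le d$, whose sum is zero.

\emph{Standing assumptions.} The chain is phonon-stable, $N\ge8R$, and
$1\le K\le N/2$. The letters $C$ and $\gamma$ denote positive constants
that depend only on $R$ and the coefficients $\phi''_{rF}$.

\subsection{The force-based approximation}
Let $\As=\{-K,\dots,K\}$, and let $X$ be multiplication by its indicator
function. The QCF operator is
\[
  \Lqcf=X\Lat+(I-X)A_FL .
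\]
The stencils of the atoms in $\As$ do not reach the boundary. Hence
\begin{equation}\label{B}
  B:=A_F^{-1}\Lqcf L^{-1}=I+X\sigma(T),\qquad B^T=I+G,\qquad G:=\sigma(T)X.
\end{equation}
This is a form of the factorization used in \cite{DOS}. Let
$S=X\sigma(T)X$, acting on $\R^\As$. It is symmetric, with spectrum in
$[\lambda_-,\lambda_+]$. The matrix $B$ is block triangular with diagonal
blocks $I+S$ and $I$, so it is invertible.

\subsection{Preconditioned GMRES}
The iterate $u^{(m)}$ minimizes $\|f-\Lqcf u\|_{-s}$ over
\[
  u^{(0)}+\operatorname{span}\big\{(L^{-1}\Lqcf)^kL^{-1}r^{(0)}:0\le k<m\big\}.
\]
Equivalently, $r^{(m)}=p(B)r^{(0)}$, where $p$ minimizes
$\|p(B)r^{(0)}\|_{-s}$ among admissible $p\in\Ps_m$. In particular,
$W_m\le1$. We will work with the transposed problem, using the following
known fact \cite[Theorem 2.1]{FLT}.

\begin{lemma}\label{lem:dual}
We have $W_m=\max_{h\ne0}\min_p|p(I+G)h|_s/|h|_s$, where the minimum is
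over admissible $p\in\Ps_m$.
\end{lemma}

\begin{proof}
Let $M=T^{-s/2}BT^{s/2}$. The dual formula for the distance to a subspace
gives
\[
  W_m=\max\big\{\<u,w\>:\|u\|,\|w\|\le1,\ \<M^ku,w\>=0\text{ for }1\le k\le m\big\}.
\]
This expression is unchanged when $M$ is replaced by
$M^T=T^{s/2}(I+G)T^{-s/2}$.
\end{proof}

We always parametrize $p$ by $p(1+x)=\alpha+xq(x)$ with $q\in\Ps_{m-1}$.
Then
\begin{equation}\label{param}
  p(I+G)=\alpha I+q(G)G,\qquad p\text{ is admissible}\iff\alpha-q(-1)=1 .
\end{equation}

\section{Interface Structure of the QCF Operator}\label{sec:interface}

\subsection{The large part of $G$}
For a polynomial $q(x)=q(0)+xq_1(x)$, let
\[
  [q]=|q(0)|+\max_{[\lambda_-,\lambda_+]}|q_1| .
\]
Since $G^{k+1}=\sigma(T)S^kX$, we have $q(G)=q(0)I+\sigma(T)q_1(S)X$.
Therefore, in the Euclidean operator norm,
\begin{equation}\label{calc}
  \|q(G)\|\le C[q].
\end{equation}

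Let $\chi^+$ and $\chi^-$ be the indicator functions of $\{j\le K\}$ and
$\{j\ge-K\}$ on $\Z$, and let $b^\pm=\sigma(T)\chi^\pm$. The sequence $b^+$
is supported in $[K-d+1,K+d]$, and $b^-$ is its mirror image.

\begin{lemma}\label{lem:interface}
For all $h\in\Us$,
\[
  \|Gh-h_Kb^+-h_{-K}b^-\|\le CN^{(s-1)/2}|h|_s,\qquad
  \|Gh\|\le CN^{s-1/2}|h|_s .
\]
\end{lemma}

\begin{proof}
The indicator function of $\As$ is $\chi^++\chi^--1$. Hence
\begin{equation}\label{comm}
  (Gh-X\sigma(T)h)_j=\sum_\pm\sum_{|k|\le d}
  \sigma_k(\chi^\pm_{j+k}-\chi^\pm_j)\,h_{j+k}.
\end{equation}
A term vanishes unless $j$ and $j+k$ are both within distance $d$ of
$\pm K$. If we replace $h_{j+k}$ by $h_{\pm K}$, the right-hand side becomes
$h_Kb^+_j+h_{-K}b^-_j$, and the error has norm at most $C\max|Dh|$. Also
$\|\sigma(T)h\|\le C\|Th\|$, because $\sigma(0)=0$. Both claims now follow
from \eqref{inv} and \eqref{sob}.
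\end{proof}

\subsection{The half-line problem}
On $\ell^2(\Z)$ let $G_+=\sigma(T)\chi^+$, where $\chi^+$ acts by
multiplication. The bound \eqref{calc} holds for $G_+$ as well. We define
\[
  z^+(q)=q(G_+)b^+,\qquad \|q\|_*=|z^+(q)|_s,
\]
and, for $m\ge1$,
\begin{equation}\label{mu}
  \mu_m=\min\{\|q\|_*:q\in\Ps_{m-1},\ q(-1)=1\}.
\end{equation}
By translation invariance, $\|q\|_*$ and $\mu_m$ do not depend on $N$ or $K$.

For $q\in\Ps_{m-1}$, the support of $z^+(q)$ lies in $[K-md+1,K+d]$. Let
$z^-(q)$ be its mirror image. If $md<K$, the two supports are at distance
at least four, and so
\begin{equation}\label{split}
  q(G)b^\pm=z^\pm(q),\qquad |z^+(q)\pm z^-(q)|_s=\sqrt2\,\|q\|_* .
\end{equation}

The affine map $\ell(x)=(\lambda_++\lambda_--2x)/(\lambda_+-\lambda_-)$
takes $[\lambda_-,\lambda_+]$ to $[-1,1]$, and
$\ell(-1)=\frac12(\rho+\rho^{-1})$. Hence
$\frac12\rho^{-k}\le\Tc_k(\ell(-1))\le\rho^{-k}$. For $m\ge2$ the polynomial
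\begin{equation}\label{qm}
  \hat q_m(x)=x\,\frac{\Tc_{m-2}(\ell(x))}{\Tc_{m-2}(\ell(-1))}
  \quad\text{satisfies}\quad \hat q_m(-1)=-1,\quad[\hat q_m]\le2\rho^{m-2}.
\end{equation}
The next lemma shows that $-\hat q_m$ is optimal in \eqref{mu} up to a
constant. It is an estimate for Christoffel functions in the manner of
Szeg\H o \cite{Sz}.

\begin{lemma}\label{lem:mu}
For all $m\ge1$ and $q\in\Ps_{m-1}$,
\[
  \gamma\rho^m\le\mu_m\le C\rho^m,\qquad [q]\le Cm^{11}\|q\|_* .
\]
\end{lemma}

\begin{proof}
The upper bound on $\mu_m$ is trivial for $m=1$. For $m\ge2$ it follows
from \eqref{inv}, \eqref{calc}, and \eqref{qm}. For the other two bounds we
use the inequality
\begin{equation}\label{weight}
  \int_{\lambda_-}^{\lambda_+}\lambda^4(\lambda-\lambda_-)(\lambda_+-\lambda)
  \,q(\lambda)^2\,d\lambda\le C\|q\|_*^2,
\end{equation}
which is proved in Appendix~\ref{app}. Expand
\[
  g(\lambda):=\lambda^2(\lambda-\lambda_-)(\lambda_+-\lambda)q(\lambda)
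  =\sum_{k=0}^{m+3}g_k\Tc_k(\ell(\lambda)).
\]
Orthogonality of the $\Tc_k$ and \eqref{weight} give
$\sum g_k^2\le C\|q\|_*^2$. Thus
\[
  |q(-1)|\le C|g(-1)|\le C\sum_k|g_k|\rho^{-k}\le C\rho^{-m}\|q\|_*,
\]
which is the lower bound on $\mu_m$.

We also have $|g|\le Cm^{1/2}\|q\|_*$ on $[\lambda_-,\lambda_+]$. Suppose
that a polynomial of degree at most $m+3$ vanishes at a point of this
interval. By the mean value theorem and Markov's inequality, dividing out
that zero increases the maximum norm by a factor of at most $Cm^2$. Four
divisions lead from $g$ to $q$, and a fifth leads from $q-q(0)$ to $q_1$.
\end{proof}

\section{GMRES Solution of the Linear QCF Equations}\label{sec:gmres}

\subsection{Two-sided estimates}

\begin{theorem}\label{th:order}
Under the standing assumptions, for $s=1,2$,
\begin{alignat}{2}
  W_m&\le C\,N^{s-1/2}\rho^m&\qquad&\text{for all }m\ge0,\label{upper}\\
  W_m&\ge\gamma\min\{1,N^{s-1/2}\rho^m\}&\qquad&\text{if }(R-1)m<K.\label{lower}
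\end{alignat}
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $m\ge2$. Take $\alpha=0$ and
$q=\hat q_m$ in \eqref{param}. By \eqref{inv}, \eqref{calc}, and
Lemma~\ref{lem:interface},
\[
  |p(I+G)h|_s\le C[\hat q_m]\,\|Gh\|\le C\rho^mN^{s-1/2}|h|_s .
\]
Lemma~\ref{lem:dual} gives \eqref{upper}.

\emph{Lower bound.} We may assume $m\ge1$. Suppose that $h\ne0$ and
$\Lambda>0$ satisfy
\begin{equation}\label{test}
\begin{gathered}
  (T^sh)_j=0\quad\text{for }|j|\le K+d,\\
  |q(G)Gh|_s\ge\Lambda\,|q(-1)|\,|h|_s\quad\text{for all }q\in\Ps_{m-1}.
\end{gathered}
\end{equation}
Vectors in the range of $G$ are supported in $|j|\le K+d$, so
$\<h,q(G)Gh\>_s=0$. For admissible $p$ we obtain
\[
  |p(I+G)h|_s^2\ge\big(\alpha^2+\Lambda^2(1-\alpha)^2\big)|h|_s^2 .
\]
Minimizing over $\alpha$ shows that \eqref{test} implies
\begin{equation}\label{testW}
  W_m\ge\frac{\Lambda}{\sqrt{1+\Lambda^2}}\ge\frac{\min\{1,\Lambda\}}{\sqrt2}.
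\end{equation}

Fix a smooth even function $\eta$ with $\eta=1$ on $[-\frac34,\frac34]$ and
$\eta(\pm1)=0$, and let $h^0_j=\eta(j/N)$. Then
\begin{equation}\label{flat}
  |h^0|_s\le CN^{1/2-s},\qquad Gh^0=b^++b^- .
\end{equation}
The first condition in \eqref{test} holds for $h^0$, since
$K+d+2\le\frac34N$. By \eqref{split}, the second holds with
$\Lambda=\sqrt2\,\mu_m/|h^0|_s$. Lemma~\ref{lem:mu} gives
$\Lambda\ge\gamma N^{s-1/2}\rho^m$.
\end{proof}

\begin{remark}\label{rem:smooth}
The polynomial used for the upper bound also satisfies
$\|p(B)\|=\|\hat q_m(G)G\|\le C\rho^m$. Since $L\ge2I$, both methods obey
\[
  \|r^{(m)}\|_{-s}\le C\rho^m\|r^{(0)}\|_{\ell^2_\eps}.
\]
There is therefore no growing delay as long as
$\|r^{(0)}\|_{\ell^2_\eps}/\|r^{(0)}\|_{-s}$ stays bounded. This agrees with
the experiments in \cite{DLO}, which used a fixed piecewise smooth load.
The good behavior of the QCF operator in norms of second differences was
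observed in \cite{DLO2,DOS,LO}.
\end{remark}

\subsection{The asymptotic convergence curve}
Define
\[
  \Omega^2=\begin{cases}N-K,&s=1,\\[2pt]
  \frac13(N-K)^2(N+2K)+\frac16(N-K),&s=2,\end{cases}
\]
so that $\gamma N^{s-1/2}\le\Omega\le CN^{s-1/2}$. Define also
\[
  \Psi(\Theta)=\begin{cases}\dfrac{4\Theta}{4+\Theta^2},&0\le\Theta\le2,\\[8pt]
  1,&\Theta\ge2.\end{cases}
\]
This is the worst-case residual of one GMRES step for the Jordan block
$\left(\begin{smallmatrix}1&\Theta\\0&1\end{smallmatrix}\right)$. The
optimal polynomial for that block, which we use below, appears in
\cite{Toh} and \cite[(4.3)]{FLT}.

\begin{theorem}\label{th:profile}
Under the standing assumptions there is a constant $C_0$, independent of
$N$, $K$, and $m$, with the following property. Let $m\ge1$, $(R-1)m<K$, and
$\delta:=C_0m^{11}N^{-s/2}<1$. Then
\[
  (1-\delta)\,\Psi(\Omega\mu_m)\le W_m\le(1+\delta)\,\Psi(\Omega\mu_m).
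\]
If moreover $(1-\delta)\Omega\mu_m\ge2$, then $W_m=1$.
\end{theorem}

The lower bounds rest on the following perturbation lemma.

\begin{lemma}\label{lem:rankone}
Let $G$ be a linear operator on a finite-dimensional Euclidean space with
norm $|\cdot|$. Let $v$ be a unit vector, and let
$\zeta:\Ps_{m-1}\to v^\perp$ be linear and injective. Suppose that
$E(q):=q(G)G-\zeta(q)\<v,\cdot\>$ has operator norm at most
$\delta_1|\zeta(q)|$ for all $q\in\Ps_{m-1}$. Set
$\Theta=\min\{|\zeta(q)|:q(-1)=1\}$.
\begin{enumerate}
\item[(a)] There is $h\ne0$ such that
$|p(I+G)h|\ge(1-4\delta_1)\Psi(\Theta)|h|$ for all admissible $p\in\Ps_m$.
\item[(b)] If $\Theta^{-1}+\delta_1\le\frac12$, there is $h\ne0$ such that
$|p(I+G)h|\ge|h|$ for all admissible $p\in\Ps_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\zeta(\Ps_{m-1})$. The functional $\zeta(q)\mapsto q(-1)$ on $Z$ has
norm $1/\Theta$. Hence there is a unit vector $x\in Z$ with
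$\<\zeta(q),x\>=-\Theta q(-1)$ for all $q$.

(a) Let $h=c_1v+c_2x$, where $c_1\ge c_2>0$ and $c_1^2+c_2^2=1$. Then
\[
  p(I+G)h=y+E(q)h,\qquad y:=\alpha h+c_1\zeta(q).
\]
If $\Theta\le2$, choose $c_2/c_1=\Theta/2$. Then
\[
  \<y,c_2v+c_1x\>=2c_1c_2\alpha-c_1^2\Theta q(-1)=2c_1c_2=\Psi(\Theta).
\]
If $\Theta>2$, choose $c_1c_2=1/\Theta$. Then $\<y,h\>=\alpha-q(-1)=1$. In
both cases $|y|\ge\Psi(\Theta)$.

Next, $c_1|\alpha|=|\<y,v\>|\le|y|$ and $c_1\ge2^{-1/2}$. It follows that
$|\zeta(q)|\le(|y|+|\alpha|)/c_1\le4|y|$. Thus $|E(q)h|\le4\delta_1|y|$,
which proves (a).

(b) For $\xi$ in the closed unit ball of $Z$, let $h=v+\xi$, so that
$|h|^2\le2$. Define $w(\xi)\in Z$ by $\<\zeta(q),w(\xi)\>=\<E(q)h,h\>$ for
all $q$. It depends continuously on $\xi$, and $|w(\xi)|\le2\delta_1$. The map
\[
  \xi\mapsto\Theta^{-1}|h|^2x-w(\xi)
\]
therefore takes the unit ball into itself. By Brouwer's theorem it has a
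fixed point, and there
\[
  \<q(G)Gh,h\>=\<\zeta(q),\xi+w(\xi)\>=-q(-1)|h|^2 .
\]
Hence $\<p(I+G)h,h\>=|h|^2$ for every admissible $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:profile}]
Norms of operators and orthogonality refer to $\<\cdot,\cdot\>_s$ in this
proof. The subspaces $\Us_+$ and $\Us_-$ of even and odd vectors are
orthogonal and invariant under $G$.

\emph{Step 1: Reduction to rank one.} Let
\[
  \Omega_\pm^2=(T^{-s})_{K,K}\pm(T^{-s})_{K,-K},\qquad
  v_\pm=\frac{T^{-s}(e_K\pm e_{-K})}{\sqrt2\,\Omega_\pm}.
\]
Then $v_\pm$ is a unit vector in $\Us_\pm$, and
$h_K=2^{-1/2}\Omega_\pm\<v_\pm,h\>_s$ for $h\in\Us_\pm$. The entries of
$T^{-s}$ are positive, so $\Omega_-\le\Omega_+$. The formula
$(T^{-1}(e_K+e_{-K}))_j=\min\{N-K,N-|j|\}$ gives $\Omega_+=\Omega$.

Let $y_\pm(q)=2^{-1/2}\Omega_\pm(z^+(q)\pm z^-(q))$. By \eqref{split},
$|y_\pm(q)|_s=\Omega_\pm\|q\|_*$. Lemma~\ref{lem:interface}, \eqref{inv},
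\eqref{calc}, and Lemma~\ref{lem:mu} give, for $h\in\Us_\pm$,
\[
  \big|q(G)Gh-\<v_\pm,h\>_s\,y_\pm(q)\big|_s
  \le Cm^{11}N^{(s-1)/2}\|q\|_*|h|_s .
\]
Furthermore, $\<v_\pm,y_\pm(q)\>_s=z^+(q)_K$. This is at most $C\|q\|_*$ in
modulus by \eqref{local}, because $z^+(q)$ vanishes beyond $K+d$.

Let $\zeta_\pm(q)$ be the projection of $y_\pm(q)$ onto $v_\pm^\perp$. With
$\delta_0=Cm^{11}N^{-s/2}$ and $C$ sufficiently large, we have shown that
\begin{equation}\label{model}
\begin{gathered}
  \big\|q(G)G-\zeta_\pm(q)\<v_\pm,\cdot\>_s\big\|\le\delta_0\Omega\|q\|_*
  \quad\text{on }\Us_\pm,\\
  |\zeta_\pm(q)|_s\le\Omega\|q\|_*,\qquad
  |\zeta_+(q)|_s\ge(1-\delta_0)\Omega\|q\|_* .
\end{gathered}
\end{equation}
We choose $C_0$ so that $\delta=9\delta_0$, and write $\Theta_m=\Omega\mu_m$.

\emph{Step 2: Upper bound.} We may assume $\Theta_m<2$. Let $q_*$ attain the
minimum in \eqref{mu}, and take
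\[
  \alpha=\frac{2\Theta_m^2}{4+\Theta_m^2},\qquad q=(\alpha-1)q_* .
\]
This defines an admissible $p$. For a unit vector $v$ and $\zeta\perp v$, the
operator $\alpha I+\zeta\<v,\cdot\>_s$ has norm
$\frac12\big(t+\sqrt{t^2+4\alpha^2}\big)$, where $t=|\zeta|_s$. This
expression increases with $t$ and is at least $t$. At
$t=(1-\alpha)\Theta_m$ it equals $\Psi(\Theta_m)$. By \eqref{model}, the norm
of $p(I+G)$ on each of $\Us_\pm$ is thus at most $(1+\delta_0)\Psi(\Theta_m)$.

\emph{Step 3: Lower bound.} By \eqref{model}, Lemma~\ref{lem:rankone}
applies on $\Us_+$ with $\delta_1=2\delta_0$ and
$\Theta\ge(1-\delta_0)\Theta_m$. The function $\Psi(\Theta)$ is nondecreasing
and $\Psi(\Theta)/\Theta$ is nonincreasing. Part (a) therefore gives
\[
  W_m\ge(1-8\delta_0)(1-\delta_0)\Psi(\Theta_m)\ge(1-\delta)\Psi(\Theta_m).
\]
If $(1-\delta)\Theta_m\ge2$, then $\Theta^{-1}\le\frac12(1-4\delta_0)$, and
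part (b) gives $W_m=1$.
\end{proof}

\subsection{Stagnation and restarting}
For $0<\tau\le1$, let
\[
  m_*(\tau)=\frac{(s-\frac12)\log N+\log(1/\tau)}{\log(1/\rho)}.
\]

\begin{corollary}\label{cor:steps}
Under the standing assumptions, the following hold.
\begin{enumerate}
\item[(a)] If $1\le m\le m_*(1)-C$ and $(R-1)m<K$, there is $r^{(0)}\ne0$ for
which $u^{(m)}=u^{(0)}$. GMRES restarted every $m$ steps then never leaves
$u^{(0)}$. If $m\ge m_*(1)+C$, every restart cycle at least halves the
residual.
\item[(b)] For $0<\tau<1$, the least $m$ with $W_m\le\tau$ is at most
$m_*(\tau)+C$. It is at least $m_*(\tau)-C$ if $(R-1)m_*(\tau)<K$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second claim in (a) and the upper bound in (b) follow from \eqref{upper}.

By Lemma~\ref{lem:mu}, $\Omega\mu_m\ge\gamma\rho^{m-m_*(1)}$. For large $C$
this is at least $4$ when $m\le m_*(1)-C$. For such $m$ we also have
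$\delta\le\frac12$, provided that $N$ exceeds some $N_0$. Increasing $C$
makes the claim vacuous for $N\le N_0$. Theorem~\ref{th:profile} now gives
$W_m=1$. For a maximizing $r^{(0)}$, the unique minimizer of the residual is
then $u^{(0)}$.

Let $\gamma$ be the constant in \eqref{lower}. The lower bound in (b) follows
from \eqref{lower} if $\tau<\gamma$, and from (a) if $\tau\ge\gamma$.
\end{proof}

\begin{remark}
When $K$ exceeds a suitable multiple of $\log N$, the worst-case stagnation
phase is, to leading order, three times as long in the $\ell^2$ inner product
as in the energy inner product. This gives a quantitative reason for the
preference for the latter expressed in \cite{DLO}.
\end{remark}

\section{Next-Nearest Neighbor Interactions}\label{sec:nnn}

In this section we assume, as in \cite{DLO}, that
\begin{equation}\label{nnn}
  R=2,\qquad\phi''_{2F}<0<A_F .
\end{equation}
Then $\kappa=\phi''_F/A_F$ and $\sigma(t)=\beta t$, where
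$\beta=(\kappa-1)/4$. We write $\rho=e^{-\theta}$, so that
$2\cosh\theta=2+1/\beta$.

Let $J=XTX$, acting on $\R^\As$. Then
\begin{equation}\label{nnnG}
  q(G)Gh=\beta\,T\,q(\beta J)Xh .
\end{equation}
The Chebyshev recurrence gives $\Uc_k(I-J/2)e_K=e_{K-k}$ for $0\le k\le2K$.
For $q\in\Ps_{m-1}$ we expand $q(\beta t)=\sum_{k<m}q_k\Uc_k(1-t/2)$. Then
\begin{equation}\label{coef}
  q(\beta J)e_K=\sum_{k<m}q_ke_{K-k},\qquad
  q(-1)=\sum_{k<m}q_k\frac{\sinh((k+1)\theta)}{\sinh\theta},
\end{equation}
where the first identity requires $m\le2K+1$.

\subsection{Convergence up to termination}

\begin{theorem}\label{th:nnn}
Assume \eqref{nnn}, $N\ge16$, and $1\le K\le N/2$. Then
\begin{equation}\label{explicit}
  W_m\le18\,\frac{\phi''_F}{A_F}\,N^{s-1/2}\rho^m\qquad\text{for all }m\ge0,
\end{equation}
and $W_m=0$ for $m\ge2K+2$. Moreover,
\[
  \gamma\min\{1,\omega_m\rho^m\}\le W_m\le C\min\{1,\omega_m\rho^m\},
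\]
where
\[
  \omega_m=\begin{cases}N^{s-1/2},&0\le m\le K,\\
  K^{s/2}N^{(s-1)/2},&K+2\le m\le2K+1.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Extend vectors on $\As$ to sequences that are odd about
$\pm(K+1)$. Then $\Tc_k(I-J/2)$ acts as the average of the shifts by $\pm k$.
It therefore has norm at most one in both $\ell^2$ and $\ell^\infty$.

Let $Q$ be a product of such operators, let $y=QXh$, and let
$H=\max_{|j|\le K+1}|h_j|$. The vector $Ty$ equals $Jy$ on $\As$, equals
$-y_{\pm K}$ at $\pm(K+1)$, and vanishes elsewhere. Thus
\[
  \|Ty\|\le\|JXh\|+\sqrt2H\le\|Th\|+2\sqrt2H,
\]
and \eqref{inv} gives
\begin{equation}\label{chebH}
  |\beta Ty|_s\le\beta\big(4|h|_s+2^{s+3/2}H\big).
\end{equation}

For $m\ge1$, take $\alpha=0$ and
\[
  q(\beta t)=-\frac{\Tc_{m-1}(1-t/2)}{\cosh((m-1)\theta)} .
\]
By \eqref{nnnG}, \eqref{chebH}, and \eqref{sob},
\[
  W_m\le2\rho^{m-1}\beta\big(4+2^{s+1}N^{s-1/2}\big)
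  \le18\,\beta\rho^{m-1}N^{s-1/2}.
\]
Since $\beta/\rho=(\sqrt\kappa+1)^2/4\le\kappa$, this proves \eqref{explicit}.

For $m\ge K+2$, take instead $q(\beta t)$ proportional to
$\Tc_{K+1}(1-t/2)\,\Tc_{m-K-2}(1-t/2)$, with $q(-1)=-1$. The normalizing
factor is at most $4\rho^{m-1}$ in modulus. The even eigenvectors of $J$ are
$\cos(j\xi)$ with $\cos((K+1)\xi)=0$, so $q(G)G$ annihilates all even $h$.
For odd $h$ we have $h_0=0$, and hence $H\le CK^{s/2}N^{(s-1)/2}|h|_s$. Now
\eqref{chebH} gives the second upper bound.

For $m\ge2K+2$ we can take $q$ proportional to the characteristic polynomial
of $\beta J$, and so $W_m=0$.

\emph{Lower bounds.} We verify \eqref{test} and apply \eqref{testW}. Write
$z=q(G)Gh$. In each case we will show that
\begin{equation}\label{growth}
  |q_k|\le C(m-k)^2\|Tz\|\qquad\text{for }0\le k<m .
\end{equation}
By \eqref{coef} this implies $|q(-1)|\le C\rho^{-m}|z|_s$. We may then take
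$\Lambda=\gamma\rho^m/|h|_s$.

The case $m<K$ is covered by Theorem~\ref{th:order}. For $m=K$, take $h=h^0$.
Then $JXh=e_K+e_{-K}$, so $z$ is even, $z_0=0$, and $z_{K-k}=\beta q_k$ for
$k<K$. Since $(Tz)_0=-2z_1$, two summations give \eqref{growth}. The norm of
$h^0$ is bounded in \eqref{flat}.

For $K+2\le m\le2K+1$, set $h_j=(j+K+1)/(2K+2)$ for $|j|\le K+3$. Continue
$h$ by constants if $s=1$ and linearly if $s=2$, and then multiply by
$\eta(j/N)$. The first condition in \eqref{test} holds, and
\[
  |h|_1\le CK^{-1/2}\quad(s=1),\qquad |h|_2\le CK^{-1}N^{-1/2}\quad(s=2).
\]
Now $JXh=e_K$. Hence $z_{K-k}=\beta q_k$ for $k<m$, while $z_j=0$ for
$-K\le j\le K-m$ and for $j\le-K-2$. So $z$ has two consecutive zeros within
distance four of $K-m+1$, and \eqref{local} gives \eqref{growth}.
\end{proof}

At $m=K+1$ we obtain only the bounds $W_{K+2}\le W_{K+1}\le W_K$.

We next compute $\mu_m$, which makes the curve in Theorem~\ref{th:profile}
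explicit.

\begin{proposition}\label{prop:mu}
Assume \eqref{nnn}. Then $1/\mu_m$ is the Euclidean distance of the vector
\[
  \Big(\frac{\cosh((i-\frac12)\theta)}{\cosh(\theta/2)}\Big)_{i=0}^{m+1}
  \quad(s=1),\qquad
  \Big(\frac{\sinh(i\theta)}{\sinh\theta}\Big)_{i=-1}^{m+1}\quad(s=2)
\]
from the polynomials in $i$ of degree at most $s$. In particular, as
$m\to\infty$,
\[
  \mu_m=\big(1+O(m^{-1})\big)\rho^m\cdot
  \begin{cases}(1+\rho)(1-\rho^2)^{1/2},&s=1,\\(1-\rho^2)^{3/2},&s=2.\end{cases}
\]
\end{proposition}

\begin{proof}
Index $z=z^+(q)$ by $i=K+1-j$. It is supported in $0\le i\le m$ and has zero
sum. As in \eqref{coef}, $z_i=\beta q_{i-1}$ for $1\le i\le m$. Thus $z$
ranges over all zero-sum sequences on $\{0,\dots,m\}$.

By counting dimensions, $Dz$ ranges over all sequences on $\{0,\dots,m+1\}$
that are orthogonal to $\Ps_1$. Likewise, $Tz$ ranges over all sequences on
$\{-1,\dots,m+1\}$ that are orthogonal to $\Ps_2$. The sequence
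$\psi_i=\sinh(i\theta)/\sinh\theta$ satisfies $T\psi=-\psi/\beta$, so
\[
  q(-1)=\beta^{-1}\<z,\psi\>=-\<Tz,\psi\>=-\<Dz,D\psi\>.
\]
The two vectors in the statement are $D\psi$ and $\psi$. Maximizing
$|q(-1)|/\|q\|_*$ proves the first claim.

Up to exponentially small relative errors, these vectors have norms
$\rho^{-m}(1+\rho)^{-1}(1-\rho^2)^{-1/2}$ and $\rho^{-m}(1-\rho^2)^{-3/2}$.
Their $\ell^1$-norms are $O(\rho^{-m})$, and an orthonormal basis of $\Ps_s$ on
these sites has entries $O(m^{-1/2})$. Their projections onto $\Ps_s$ therefore
have norm $O(m^{-1/2}\rho^{-m})$, and Pythagoras' theorem gives the second
claim.
\end{proof}

\begin{remark}\label{rem:cond}
Under \eqref{nnn}, every matrix $V$ of eigenvectors in \eqref{old} satisfies
$\cond(V)\ge\gamma KN^{s-1/2}$. Indeed, the spectral projection of $G$ onto its
nonzero eigenvalues is $\Pi=TJ^{-1}X$, and its norm with respect to $|\cdot|_s$
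is at most $\cond(V)$. Since $(J^{-1}Xh^0)_j=\frac12((K+1)^2-j^2)$, the vector
$\Pi h^0$ equals $-(K+\frac12)$ at $j=K+1$ and vanishes beyond. Thus
$|\Pi h^0|_s\ge\gamma K$, and \eqref{flat} gives the claim.
\end{remark}

\subsection{The residual as a termination criterion}
Let $e^{(m)}=u^{\rm qcf}-u^{(m)}$. The norm of the error that corresponds to
$\|r^{(m)}\|_{-s}$ is
\[
  \|L^{1-s/2}e^{(m)}\|_{\ell^2_\eps}=A_F^{-1}\|B^{-1}r^{(m)}\|_{-s}.
\]
For $s=1$ this is the energy norm. The experiments in \cite[Section 5.3]{DLO}
suggested that it closely follows the residual, and a proof was left open. It
is known that $\Lqcf$ is not uniformly stable in the energy norm \cite{DLO2}.
The next result shows that GMRES iterates can realize this instability, even
after an arbitrarily large reduction of the residual.

\begin{proposition}\label{prop:stop}
Assume \eqref{nnn} and the standing assumptions. For every $1\le m\le K$ and
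$\tau>0$ there is an initial residual such that
\[
  0<\|r^{(m)}\|_{-s}\le\tau\|r^{(0)}\|_{-s},\qquad
  \|L^{1-s/2}e^{(m)}\|_{\ell^2_\eps}\ge\gamma N^{s-1/2}\|r^{(m)}\|_{-s}.
\]
\end{proposition}

\begin{proof}
Write $(I+G)^{-1}h^0=h^0-z$. Then $z$ lies in the range of $G$, so
$\<h^0,z\>_s=0$, and $z+Gz=b^++b^-$. At $j=K+1$ this equation reads
$z_{K+1}-\beta z_K=-\beta$. Since $z$ vanishes beyond $K+1$, \eqref{local} gives
$|z|_s\ge\gamma$. By \eqref{flat} and duality on the even subspace, there is an
even $g\ne0$ with
\[
  \|B^{-1}g\|_{-s}\ge\gamma N^{s-1/2}\|g\|_{-s}.
\]

On vectors supported in $\As$, $B$ acts as $I+\beta J$. The matrix $J$ has
simple positive eigenvalues and $K$ odd eigenvectors. Let $r_{\rm o}$ be the sum
of $m$ of these. Let $p_0\in\Ps_m$ be the admissible polynomial that vanishes at
the corresponding eigenvalues of $B$. Then $p_0(B)$ is invertible on even
vectors, so there is an even $r_{\rm e}$ with $p_0(B)r_{\rm e}=g$.

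For $r^{(0)}=r_{\rm o}+\nu r_{\rm e}$, the GMRES polynomial minimizes
\[
  \|p(B)r_{\rm o}\|_{-s}^2+\nu^2\|p(B)r_{\rm e}\|_{-s}^2 .
\]
The first term is a positive definite quadratic form in $p-p_0$. Hence
$p=p_0+O(\nu^2)$ and $r^{(m)}=\nu g+O(\nu^2)$ as $\nu\to0$. Both claims hold for
sufficiently small $\nu>0$.
\end{proof}

\section*{Conclusion}
For phonon-stable one-dimensional chains, the dependence on the system size in
the estimates for left-preconditioned GMRES is real, but weaker than eigenbasis
arguments indicate. The prefactors are $N^{3/2}$ and $N^{1/2}$, and they are
attained while $(R-1)m<K$. When $K$ exceeds a suitable multiple of $\log N$, a
restart length that works for all loads must grow like $\log N$. No such delay
occurs for the initial residuals described in Remark~\ref{rem:smooth}.

Our analysis is confined to the linearized problem, without coarsening and in
exact arithmetic. For $R>2$ it gives no lower bounds when $(R-1)m\ge K$. Except
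in \eqref{explicit}, we have not tracked the constants as the chain approaches
an instability.

\appendix
\section{A Spectral Density Bound on the Half-Line}\label{app}

We prove \eqref{weight}. Let $S_+=\chi^+\sigma(T)\chi^+$, acting on
$\ell^2(\{j\le K\})$. This is the self-adjoint Toeplitz operator with symbol
$\hat\sigma(\xi)=\sigma(2-2\cos\xi)$.

\emph{Step 1: Restriction to the half-line.} Let $z=z^+(q)$. As in \eqref{comm},
\[
  \|G_+z\|\le C\|Tz\|+C\max_{|j-K|\le d}|z_j| .
\]
Since $z$ vanishes beyond $K+d$, \eqref{local} and \eqref{inv} bound the
right-hand side by $C\|q\|_*$. The identity $\chi^+G_+=S_+\chi^+$ then gives
\begin{equation}\label{A1}
  \|S_+q(S_+)\chi^+b^+\|\le C\|q\|_* .
\end{equation}

\emph{Step 2: The spectral density of a geometric sequence.} For $0<w<1$ let
$k_w=(w^{K-j})_{j\le K}$, and let
\[
  d\omega_w(\xi)=\frac{1-w^2}{|1-we^{i\xi}|^2}\,\frac{d\xi}{2\pi}
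\]
be the Poisson probability measure on the circle. We use Rosenblum's resolvent
formula \cite{Ros}, in the form given in \cite[Proposition 2.3]{SY}: for
non-real $\lambda$, with the principal branch of the logarithm,
\[
  \<(S_+-\lambda)^{-1}k_w,k_w\>
  =\frac1{1-w^2}\exp\Big(-\int\log(\hat\sigma-\lambda)\,d\omega_w\Big).
\]
We take boundary values from the upper half-plane. The absolutely continuous
part of the spectral measure of $k_w$ then has, for almost every
$\lambda\in(\lambda_-,\lambda_+)$, the density
\[
  \frac{\sin\big(\pi\,\omega_w\{\hat\sigma<\lambda\}\big)}{\pi(1-w^2)}
  \exp\Big(-\int\log|\hat\sigma-\lambda|\,d\omega_w\Big).
\]

The exponential is at least $(\lambda_+-\lambda_-)^{-1}$. The Poisson kernel is
at least $(1-w^2)/4$, and $\hat\sigma$ is Lipschitz continuous. Therefore
\[
  \omega_w\{\hat\sigma<\lambda\}\ge\gamma(1-w^2)(\lambda-\lambda_-),\qquad
  \omega_w\{\hat\sigma>\lambda\}\ge\gamma(1-w^2)(\lambda_+-\lambda).
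\]
Since $\sin\pi t\ge2\min\{t,1-t\}$ on $[0,1]$, the density is at least
$\gamma(\lambda-\lambda_-)(\lambda_+-\lambda)$, uniformly in $w$. Hence
\begin{equation}\label{A2}
  \|S_+^2q(S_+)k_w\|^2\ge\gamma\int_{\lambda_-}^{\lambda_+}
  \lambda^4(\lambda-\lambda_-)(\lambda_+-\lambda)\,q(\lambda)^2\,d\lambda .
\end{equation}

\emph{Step 3: The limit $w\to1$.} For $j\le K-d$ we have $b^+_j=0$ and
\[
  (S_+k_w)_j=\sigma(2-w-w^{-1})\,w^{K-j}.
\]
Because $\sigma(0)=0$, this part of $S_+k_w$ has norm $O((1-w)^{3/2})$. The
remaining $d$ entries converge to those of $b^+$. Thus $S_+k_w\to\chi^+b^+$ in
$\ell^2$. Passing to the limit in \eqref{A2} and using \eqref{A1} proves
\eqref{weight}.\qed

\begin{thebibliography}{99}

\bibitem{DLO}
M.~Dobson, M.~Luskin, and C.~Ortner,
\emph{Iterative methods for the force-based quasicontinuum approximation:
analysis of a 1D model problem},
Comput. Methods Appl. Mech. Engrg. 200 (2011), 2697--2709. arXiv:0910.2013.

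\bibitem{DLO2}
M.~Dobson, M.~Luskin, and C.~Ortner,
\emph{Stability, instability, and error of the force-based quasicontinuum
approximation}, Arch. Ration. Mech. Anal. 197 (2010), 179--202.

\bibitem{DOS}
M.~Dobson, C.~Ortner, and A.~V.~Shapeev,
\emph{The spectrum of the force-based quasicontinuum operator for a homogeneous
periodic chain}, Multiscale Model. Simul. 10 (2012), 744--765. arXiv:1004.3435.

\bibitem{FLT}
V.~Faber, J.~Liesen, and P.~Tich\'y,
\emph{Characterization of worst-case GMRES}, arXiv:1302.5535.

\bibitem{LO}
M.~Luskin and C.~Ortner,
\emph{Linear stationary iterative methods for the force-based quasicontinuum
approximation}, arXiv:1104.1774.

\bibitem{Ros}
M.~Rosenblum, \emph{The absolute continuity of Toeplitz's matrices},
Pacific J. Math. 10 (1960), 987--996.

\bibitem{SS}
Y.~Saad and M.~H.~Schultz,
\emph{GMRES: a generalized minimal residual algorithm for solving nonsymmetric
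linear systems}, SIAM J. Sci. Statist. Comput. 7 (1986), 856--869.

\bibitem{SY}
A.~V.~Sobolev and D.~Yafaev,
\emph{On spectral analysis of self-adjoint Toeplitz operators}, arXiv:1906.07075.

\bibitem{Sz}
G.~Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc.,
Providence, 1975.

\bibitem{Toh}
K.-C.~Toh, \emph{GMRES vs.\ ideal GMRES},
SIAM J. Matrix Anal. Appl. 18 (1997), 30--36.

\bibitem{ZOE}
I.~Zavorin, D.~P.~O'Leary, and H.~Elman, \emph{Complete stagnation of GMRES},
Linear Algebra Appl. 367 (2003), 165--183.

\end{thebibliography}

\end{document}
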